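\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\x}{{\mathbf{x}}}
\newcommand{\y}{{\mathbf{y}}}
\newcommand{\z}{{\mathbf{z}}}
\newcommand{\X}{{\mathbf{X}}}
\newcommand{\Y}{{\mathbf{Y}}}
\newcommand{\Z}{{\mathbf{Z}}}
\newcommand{\hatX}{{\mathbf{\hat X}}}
\newcommand{\cb}{{\mathbf{c}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{R_{\mathrm{P}}}
\newcommand{\RQ}{R_{\mathrm{Q}}}
\newcommand{\RS}{R_{\mathrm{S}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsech}{arsech}

\title{On the advantages of quantum encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When reconstructions must follow the data distribution, a codec can lower its distortion by using randomness shared between the encoder and the decoder. We ask how much of this gain is available without sharing anything, if the encoder sends qubits in place of bits. The data and the reconstructions remain classical. For the circular example of Theis and Agustsson, the best distortion with one qubit is exactly $1/2$, strictly between the values for one bit with and without shared randomness. For every memoryless source with finite variance and differential entropy, qubits reduce the squared error at high rates by between 12.8\% and 13.5\%, where shared randomness reduces it by 50\%. For a Gaussian source, the optimal rate at every distortion is within 0.01 qubits per sample of the Kabatiansky--Levenshtein bound for spherical codes. The converse rests on a Shannon lower bound for quantum messages in which $\pi^2$ takes the place of $2\pi e$.
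\end{abstract}

\section{Introduction}
A lossy codec turns its input into one of $N$ messages and turns the message into a reconstruction. \citet{theis2021} studied codecs whose reconstructions must have the same distribution as the data. They showed that this constraint at least doubles the squared error if the encoder and the decoder only have private randomness, and gave an example in which shared randomness avoids much of the increase. Their proof of the factor of two uses that the input and the reconstruction are independent given the value of the message. A quantum message has no value on which to condition. In this paper we ask whether qubits can therefore do the work of shared randomness, and how much of it.

Let $\X \in \R^n$ be the data. A \textit{quantum encoder} with $N$ levels is a measurable map $\x \mapsto \rho_\x$ into the density matrices of size $N$, that is, the positive semidefinite complex matrices with unit trace. A \textit{decoder} is a measure $M$ on $\R^n$ whose values are positive semidefinite matrices, with $M(\R^n) = I$. The reconstruction is distributed according to
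\begin{align}
    P(\hatX \in E \mid \X = \x) = \tr \rho_\x M(E).
\end{align}
The message consists of $\log_2 N$ qubits, and the two sides share neither randomness nor entanglement. Any random processing of the input or the output can be absorbed into $\rho$ or $M$. If all matrices are diagonal, we recover the classical codecs with private randomness.

In ordinary lossy compression there is no reason to consider such codecs. The bound of \citet{holevo1973} gives $I(\X; \hatX) \leq \ln N$, so qubits do not change the rate-distortion function. On finite alphabets, \citet{frenkel2015} even showed that a quantum message can be simulated exactly by a classical message of the same size and shared randomness. Quantum codecs thus lie between the two kinds of stochastic codecs compared by \citet{theis2021}. Neither result says where.

The classical part of this range is well studied, both asymptotically \citep{saldi2015, wagner2022} and on the circle \citep{zhou2024}; see \citet{chen2026} for a survey. It is also known that qubits can be cheaper than bits for sampling a prescribed joint distribution \citep{ambainis2003, winter2005, jain2013}. The asymptotic cost of that task is a regularized entanglement of purification \citep{terhal2002}, which is hard to evaluate. In our problem only the marginals are prescribed, so a converse has to cover all joint distributions of all block lengths. To our knowledge the problem has not been considered before. We solve it for one qubit on the circle (Theorem~\ref{th:circle}). We then solve it up to a gap of less than 0.01 qubits per sample for general sources at high rates (Theorem~\ref{th:high}) and for Gaussian sources at all rates (Theorem~\ref{th:gauss}).

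The answers involve constants from the theory of sphere packing. The closest work in this respect is that of \citet{alrabiah2026}, who derived bounds on binary codes from quantum channels. We return to this connection in Section~\ref{sec:discussion}.

\section{Perfect perceptual quality}
We assume throughout that $\E\|\X\|^2 < \infty$. Logarithms are natural unless a number is given in bits or qubits. A codec has \textit{perfect perceptual quality} \citep{blau2018} if $\hatX \sim \X$. Among such codecs with $N$ levels we wish to minimize the \textit{error} $\E\|\X - \hatX\|^2$.

For an encoder $\rho$, let
\begin{align}
    \sigma = \E[\rho_\X], \quad T_i = \E[X_i \rho_\X], \quad i = 1, \dots, n.
\end{align}
Almost every $\rho_\x$ is supported on the range of $\sigma$. We restrict all matrices to this subspace and so assume that $\sigma$ is invertible. The quantum version of sampling from the posterior is the \textit{pretty good measurement} \citep{hausladen1994},
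\begin{align}
    M_\rho(E) = \sigma^{-1/2}\, \E[1_E(\X) \rho_\X]\, \sigma^{-1/2}.
\end{align}
It has perfect perceptual quality because $\tr \sigma M_\rho(E) = P(\X \in E)$. Its error is
\begin{align}
    \label{eq:delta}
    \Delta(\rho) = 2\,\E\|\X\|^2 - 2 \sum_{i, a, b} \frac{|(T_i)_{ab}|^2}{\sqrt{\lambda_a \lambda_b}},
\end{align}
where the $\lambda_a$ are the eigenvalues of $\sigma$ and entries are taken in an eigenbasis. No other decoders are needed (Appendix~A).

\begin{lemma}
    \label{lem:pgm}
    For every quantum codec with $N$ levels and perfect perceptual quality, there is an encoder $\rho$ with at most $N$ levels such that $\Delta(\rho) \leq \E\|\X - \hatX\|^2$.
\end{lemma}

\section{Circular uniform distribution}
Let $\X = (\cos\Theta, \sin\Theta)$ be uniform on the unit circle, and measure distortion by half the squared error, $1 - \cos(\hat\theta - \theta)$. With one bit, the best distortion without shared randomness is $1 - 4/\pi^2 \approx 0.595$, while universal quantization achieves $1 - 2/\pi \approx 0.363$ \citep{theis2021}.

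With one qubit, we can place the circle on the equator of the Bloch sphere. Choose
\begin{align}
    \psi_\theta = \frac{1}{\sqrt{2}} \begin{pmatrix} 1 \\ e^{\mathrm{i}\theta} \end{pmatrix}, \quad
    \rho_\theta = \psi_\theta \psi_\theta^*, \quad
    M(d\hat\theta) = \frac{1}{\pi} \psi_{\hat\theta} \psi_{\hat\theta}^* \, d\hat\theta.
\end{align}
Given $\theta$, the reconstructed angle has density $(1 + \cos(\hat\theta - \theta)) / (2\pi)$. As with universal quantization, the noise is symmetric and independent of the input. The reconstruction is uniform and the expected distortion is $1/2$. Appendix~A shows that this is optimal.

\begin{theorem}
    \label{th:circle}
    On the circle, the smallest expected distortion of a one-qubit codec with perfect perceptual quality is $1/2$.
\end{theorem}

In higher dimensions the difference between bits and qubits can be exponential. Let $\X$ be uniform on the unit sphere in $\R^n$ and send the unit vector $(1, \x)/\sqrt{2}$. Then $\sigma = \mathrm{diag}(\frac{1}{2}, \frac{1}{2n}, \dots, \frac{1}{2n})$ and $T_i = (e_0 e_i^\top + e_i e_0^\top)/(2n)$. By Eq.~\ref{eq:delta}, $\log_2(n + 1)$ qubits achieve $\E[\X^\top \hatX] = 1/\sqrt{n}$. For a classical message $K$ and private randomness, Theorem~2 of \citet{theis2021} gives
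\begin{align}
    \E[\X^\top \hatX] \leq \sup_K \E\|\E[\X \mid K]\|^2 \leq \sup_K \frac{2}{n} I(\X; K) \leq \frac{2 \ln N}{n}.
\end{align}
The second step is the Donsker--Varadhan inequality combined with $\E \exp(\mathbf{t}^\top \X) \leq \exp(\|\mathbf{t}\|^2 / (2n))$. The same correlation therefore requires $\ln N \geq \sqrt{n}/2$.

\section{Memoryless sources}
Now let $\X$ consist of $n$ independent copies of a real random variable $X$. Let $\RQ(D)$ be the infimum of $\frac{1}{n} \ln N$ over all $n$ and all quantum codecs with $\hatX \sim \X$ and error at most $nD$. The constraint applies to the whole block and must hold exactly. We write $\RP(D)$ and $\RS(D)$ for the corresponding rates of classical codecs with private and with shared randomness.

\subsection{Sending amplitudes}
Let $p(z, z')$ be the density of two centered Gaussian variables with equal variance and correlation $s \in [0, 1)$. An encoder which observes $z$ can prepare the wave function $\sqrt{p(\,\cdot \mid z)}$, and a decoder which measures its position obtains a sample of $z'$. Wave functions for different inputs overlap, which allows many of them to be compressed together \citep{schumacher1995}. The resulting rate is
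\begin{align}
    G(s) = (1 + u) \ln(1 + u) - u \ln u,
    \quad\text{where}\quad
    u = \frac{1}{2} \left( \frac{1}{\sqrt{1 - s^2}} - 1 \right).
\end{align}
This is most useful for moderate correlations. We therefore describe the input coarsely with a classical codeword and send amplitudes only for the residual. Square roots of probabilities are the usual device in quantum sampling protocols \citep{ambainis2003, winter2005}, and \citet{hayden2002} studied the division into a classical and a quantum part. Appendix~C shows that the scheme can be given perfect perceptual quality.

\begin{lemma}
    \label{lem:achieve}
    Let $X = V + Z$, where $V$ has finite variance and $Z \sim \mathcal{N}(0, \tau)$ is independent of $V$, with $\tau > 0$. For every $s \in [0, 1)$ and $D > 2\tau(1 - s)$,
    \begin{align}
        \RQ(D) \leq I(V; X) + G(s).
    \end{align}
\end{lemma}

\subsection{A Shannon lower bound}
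Holevo's bound and the usual Shannon lower bound give $\ln N \geq h(\X) - \frac{n}{2} \ln(2\pi e D)$, where $h$ is the differential entropy. This also holds with shared randomness, so it leaves open whether qubits can replace shared randomness entirely. The following result shows that they cannot.

\begin{theorem}
    \label{th:slb}
    Let $\X \in \R^n$ be any random vector with finite second moment and differential entropy. A quantum codec with $N$ levels, perfect perceptual quality and error at most $nD$ satisfies
    \begin{align}
        \ln N \geq h(\X) - \frac{n}{2} \ln(\pi^2 D).
    \end{align}
\end{theorem}

The proof is in Appendix~B. Since matrices can be multiplied from either side, there is a whole family $v_\alpha$, $0 \leq \alpha \leq 1$, of conditional variances of $\X$ given a quantum message. We bound the conditional entropy using the average of $\ln v_\alpha$ under the uniform distribution. The error $\Delta(\rho)$ is twice the average of $v_\alpha$ under the arcsine distribution. The relative entropy of the first distribution with respect to the second is $\ln(\pi/e)$, and this limits what a quantum codec can gain.

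\subsection{Comparison}
At high rates, the two classical rates are
\begin{align}
    \label{eq:classical}
    \RP(D) = h(X) - \tfrac{1}{2} \ln(\pi e D) + o(1), \quad
    \RS(D) = h(X) - \tfrac{1}{2} \ln(2\pi e D) + o(1)
\end{align}
(see Appendix~C). The quantum rate is confined to a narrow band between them.

\begin{theorem}
    \label{th:high}
    Let $X$ have finite variance and differential entropy. Then, as $D \rightarrow 0$,
    \begin{align}
        h(X) - \tfrac{1}{2} \ln(\pi^2 D) \leq \RQ(D) \leq h(X) - \tfrac{1}{2} \ln(\kappa D) + o(1),
    \end{align}
    where
    \begin{align}
        \kappa = \pi e \sup_{0 \leq s < 1} \frac{e^{-2G(s)}}{1 - s} > 9.796.
    \end{align}
\end{theorem}

For comparison, $\pi e \approx 8.540$ and $\pi^2 \approx 9.870$. At a given high rate, qubits thus lower the error by between 12.8\% and 13.5\%. At a given small error, they save between 0.099 and 0.105 bits per sample, about a fifth of the half bit saved by shared randomness.

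For a standard Gaussian source we can cover all distortions. Write $D = 2(1 - c)$, so that $c$ is the required correlation between the data and the reconstruction. The classical rates are \citep{saldi2015, wagner2022}
\begin{align}
    \RP(D) = \frac{1}{2} \ln \frac{1}{1 - c}, \quad
    \RS(D) = \frac{1}{2} \ln \frac{1}{1 - c^2}.
\end{align}
Define
\begin{align}
    U(c) = \min_{0 \leq s \leq c} \left( G(s) + \frac{1}{2} \ln \frac{1 - s}{1 - c} \right).
\end{align}
This is the bound of \citet{kabatiansky1978} on the rate of a spherical code whose inner products are at most $c$.

\begin{theorem}
    \label{th:gauss}
    Let $X \sim \mathcal{N}(0, 1)$ and $D = 2(1 - c)$ with $0 < c < 1$. Then $\RQ(D) < \RP(D)$ and
    \begin{align}
        0 \leq U(c) - \RQ(D) < 0.01 \text{ bits}.
    \end{align}
    For $D \leq 1.1$ the difference is less than $0.0054$ bits. As $c \rightarrow 0$,
    \begin{align}
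        \RQ(D) = (1 + o(1))\, U(c) = (1 + o(1))\, \frac{c^2}{2} \ln \frac{1}{c}.
    \end{align}
\end{theorem}

The proof is in Appendix~D, and Table~\ref{tab:rates} lists some values. At low rates we have $\RP \approx c/2$ and $\RS \approx c^2/2$. Qubits are then better than bits by an unbounded factor, and worse than bits with shared randomness by exactly a logarithmic one.

\begin{table}[h]
    \centering
    \begin{tabular}{cccc}
        \hline
        $D$ & Bits, private randomness & Qubits & Bits, shared randomness \\
        \hline
        1.8 & 0.076 & 0.024--0.026 & 0.007 \\
        1.0 & 0.500 & 0.395--0.401 & 0.208 \\
        0.2 & 1.661 & 1.556--1.562 & 1.198 \\
        \hline
    \end{tabular}
    \caption{Bits or qubits per sample for a standard Gaussian source at perfect perceptual quality. The lower bound in the first row is Eq.~\ref{eq:family} with $\beta = 0.15$. The others are from Theorem~\ref{th:slb}.}
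    \label{tab:rates}
\end{table}

\section{Discussion}
\label{sec:discussion}
Qubits do not improve the rate-distortion function of a classical source. We have seen that they do help once perfect perceptual quality is required, and that the advantage persists for long blocks. It is nevertheless much smaller at high rates than the advantage of shared randomness.

Our two bounds have counterparts in coding theory. The savings of 0.099 and 0.104 bits, increased by one half, are the sphere packing exponent of \citet{kabatiansky1978} and the exponent of the Cohn--Elkies linear program, which was determined by \citet{openai2026}. \citet{alrabiah2026} bound the rate of a binary code by the Holevo information of any symmetric channel whose pretty good measurement has a small enough error. They recover the second McEliece--Rodemich--Rumsey--Welch bound from pure states with a classical label, which is the binary counterpart of the structure used in Lemma~\ref{lem:achieve}. \citet{salmon2026a, salmon2026b} showed that their criterion is never stronger than Delsarte's linear program, and studied the rate of that program for binary and spherical codes. For Gaussian sources it may be possible to derive a converse from those results as well. Our proof does not use them, and Theorem~\ref{th:slb} applies to general sources in every fixed dimension.

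We have not determined $\RQ$ exactly. Our converse bounds the Holevo information of the message, while a codec pays for its dimension. \citet{alrabiah2026} found that mixed states can have less Holevo information than labeled pure states at the same error. We do not know whether this can be turned into a smaller dimension without shared randomness, or whether $\RQ(D) = U(c)$ for the Gaussian source.

\section*{Appendix A}
We first reduce the problem to the pretty good measurement and then solve it for one qubit on the circle. The reduction reads the decoder as a second encoder, as in the proof of Theorem~2 of \citet{theis2021}, and uses a Cauchy--Schwarz step in the manner of \citet{barnum2002}.

\begin{proof}[Proof of Lemma~\ref{lem:pgm}]
    Let $(\rho, M)$ be the codec and let $\mu$ be the law of $\X$. The measure $E \mapsto \sigma^{1/2} M(E) \sigma^{1/2}$ has positive semidefinite values, and its trace is $\mu$ because $\hatX \sim \X$. It therefore has a density $\rho'_\x$ with respect to $\mu$ whose values are density matrices. This is an encoder with $\E[\rho'_\X] = \sigma$. Let $T'_i = \E[X_i \rho'_\X]$, and define the Hermitian matrices $C_i = \sigma^{-1/4} T_i \sigma^{-1/4}$ and $C'_i = \sigma^{-1/4} T'_i \sigma^{-1/4}$. Then
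    \begin{align}
        \E[\X^\top \hatX]
        = \sum_i \tr T_i \sigma^{-1/2} T'_i \sigma^{-1/2}
        = \sum_i \tr C_i C'_i
        \leq \frac{1}{2} \sum_i \left( \tr C_i^2 + \tr (C'_i)^2 \right).
    \end{align}
    The sum in Eq.~\ref{eq:delta} equals $\sum_i \tr C_i^2$. Hence $\E\|\X - \hatX\|^2 \geq \frac{1}{2}(\Delta(\rho) + \Delta(\rho'))$, and one of the two encoders has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:circle}]
    We have already constructed a codec with distortion $1/2$. By Lemma~\ref{lem:pgm}, it remains to show that the sum in Eq.~\ref{eq:delta} is at most $1/2$. It vanishes if there is only one level, since $\E[\X] = 0$. With two levels, write in an eigenbasis of $\sigma$
    \begin{align}
        \rho_\X = \frac{1}{2} \begin{pmatrix} 1 + \zeta & \bar\xi \\ \xi & 1 - \zeta \end{pmatrix},
        \quad \zeta^2 + |\xi|^2 \leq 1.
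    \end{align}
    The eigenvalues of $\sigma$ are $(1 \pm m)/2$, where $m = \E[\zeta] \in (-1, 1)$. Using $\E[X_i] = 0$,
    \begin{align}
        \sum_{i, a, b} \frac{|(T_i)_{ab}|^2}{\sqrt{\lambda_a \lambda_b}}
        = \sum_{i = 1}^2 \left( \frac{\E[X_i (\zeta - m)]^2}{1 - m^2} + \frac{|\E[X_i \xi]|^2}{\sqrt{1 - m^2}} \right)
        \leq \frac{\E[(\zeta - m)^2 + |\xi|^2]}{2(1 - m^2)}
        \leq \frac{1}{2}.
    \end{align}
    The first inequality uses $\sqrt{1 - m^2} \geq 1 - m^2$ and Bessel's inequality for the orthonormal functions $\sqrt{2} X_1$ and $\sqrt{2} X_2$.
\end{proof}

\section*{Appendix B}
In this appendix we prove the entropy inequality behind Theorem~\ref{th:slb}. Let $S(\rho) = -\tr \rho \ln \rho$, which is concave and takes values in $[0, \ln N]$. The Holevo information of an encoder is
\begin{align}
    \chi = S(\sigma) - \E[S(\rho_\X)] \leq \ln N.
\end{align}
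For a positive definite matrix $P$ and $\alpha \in [0, 1]$, let
\begin{align}
    \Omega_{P, \alpha}(A) = \alpha P A + (1 - \alpha) A P.
\end{align}
In an eigenbasis of $P$ with eigenvalues $p_a$, this map multiplies the entry $A_{ab}$ by $\alpha p_a + (1 - \alpha) p_b$. It is therefore self-adjoint and positive definite for the inner product $\tr A^* B$. Define
\begin{align}
    \label{eq:valpha}
    v_\alpha
    = \E\|\X\|^2 - \sum_i \tr T_i\, \Omega_{\sigma, \alpha}^{-1}(T_i)
    = \E\|\X\|^2 - \sum_{i, a, b} \frac{|(T_i)_{ab}|^2}{\alpha \lambda_a + (1 - \alpha) \lambda_b}.
\end{align}
For a classical message $K$, every $v_\alpha$ equals $\E\|\X - \E[\X \mid K]\|^2$. Quantities of this kind are used in Bayesian quantum estimation \citep{personick1971, zhang2024}. We will need two elementary integrals, valid for $x, y > 0$:
\begin{align}
    \label{eq:means}
    \int_0^1 \frac{d\alpha}{\alpha x + (1 - \alpha) y} = \frac{\ln x - \ln y}{x - y}, \quad
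    \int_0^1 \frac{w(\alpha)\, d\alpha}{\alpha x + (1 - \alpha) y} = \frac{1}{\sqrt{xy}}.
\end{align}
Here $w(\alpha) = 1 / (\pi \sqrt{\alpha(1 - \alpha)})$ is the arcsine density, and the first expression is read as $1/x$ if $x = y$.

\begin{theorem}
    \label{th:entropy}
    Let $\X \in \R^n$ have finite second moment and differential entropy. For every quantum encoder, $v_\alpha \geq 0$ and
    \begin{align}
        h(\X) - \chi \leq \frac{n}{2} \int_0^1 \ln \frac{2\pi e\, v_\alpha}{n} \, d\alpha.
    \end{align}
\end{theorem}

The proof starts from de Bruijn's identity with quantum conditioning \citep{depalmahuber2018, depalma2018}, which we rederive in the form we need. We write the Fisher information in this identity as an integral over $\alpha$ and apply the argument of the van Trees inequality separately for each $\alpha$.

\begin{proof}
    Assume first that $\rho_\x \succeq \varepsilon I$ for all $\x$ and some $\varepsilon > 0$. For $t > 0$, let $\varphi_t$ be the density of $\mathcal{N}(0, tI)$ and let $\Y_t$ be $\X$ plus independent noise with this density. Define
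    \begin{align}
        P_t(\y) = \E[\varphi_t(\y - \X) \rho_\X], \quad
        F(t) = -\int \tr P_t \ln P_t \, d\y.
    \end{align}
    Then $p_t = \tr P_t$ is the density of $\Y_t$, and $P_t(\y) / p_t(\y) = \E[\rho_\X \mid \Y_t = \y]$. It follows that $F(t) = h(\Y_t) + \E[S(\E[\rho_\X \mid \Y_t])]$. Concavity of $S$ and the usual bounds on $h(\Y_t)$ give
    \begin{align}
        \label{eq:sandwich}
        h(\X) + \E[S(\rho_\X)] \leq F(t) \leq \frac{n}{2} \ln\left( 2\pi e \left( t + \E\|\X\|^2 / n \right) \right) + S(\sigma).
    \end{align}

    \textit{The derivative of $F$.} In an eigenbasis of $P$, the derivative of the matrix logarithm at $P$ multiplies entries by $(\ln p_a - \ln p_b)/(p_a - p_b)$. By Eq.~\ref{eq:means} it equals $\int_0^1 \Omega_{P, \alpha}^{-1} \, d\alpha$. Since $\partial_t P_t = \frac{1}{2} \sum_i \partial_i^2 P_t$ and $\int \tr P_t \, d\y = 1$, integration by parts gives
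    \begin{align}
        \label{eq:debruijn}
        F'(t)
        = -\frac{1}{2} \sum_i \int \tr (\partial_i^2 P_t) \ln P_t \, d\y
        = \frac{1}{2} \sum_i \int \tr (\partial_i P_t)(\partial_i \ln P_t) \, d\y
        = \frac{1}{2} \int_0^1 J_\alpha(t) \, d\alpha,
    \end{align}
    where
    \begin{align}
        J_\alpha(t) = \sum_i \int \tr (\partial_i P_t)\, \Omega_{P_t, \alpha}^{-1}(\partial_i P_t) \, d\y.
    \end{align}
    To justify these steps, restrict $t$ to an interval $[t_0, t_1] \subset (0, \infty)$. We have $\varepsilon p_t I \preceq P_t \preceq p_t I$. The density $p_t$ is bounded, and $\ln p_t(\y) \geq \E[\ln \varphi_t(\y - \X)]$. Hence $\|\ln P_t(\y)\| \leq C(1 + \|\y\|^2)$. The first and second spatial derivatives of $P_t$ are bounded in norm by $C p_{2t_1}(\y)$, and this density has a finite second moment. We may therefore differentiate under the integral, and both $\tr (\partial_i P_t) \ln P_t$ and $\tr (\partial_i^2 P_t) \ln P_t$ are integrable. By the Cauchy--Schwarz inequality, the $i$th integrand of $J_\alpha(t)$ is at most
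    \begin{align}
        \frac{\tr (\partial_i P_t)^2}{\varepsilon p_t} \leq \frac{1}{\varepsilon t^2}\, \E[(y_i - X_i)^2 \varphi_t(\y - \X)],
    \end{align}
    which is also integrable. The function $\tr (\partial_i P_t) \ln P_t$ and its $i$th partial derivative are thus integrable, so there are no boundary terms.

    \textit{A lower bound on $J_\alpha$.} Fix $\alpha$. Let $H_i = \Omega_{\sigma, \alpha}^{-1}(T_i)$, which need not be Hermitian, and let $A_i(\y) = y_i I - H_i$. Since $\int \partial_i P_t \, d\y = 0$ and $\int y_i \partial_i p_t \, d\y = -1$,
    \begin{align}
        \sum_i \int \tr A_i^*\, \partial_i P_t \, d\y = -n.
    \end{align}
    Since $\int P_t \, d\y = \sigma$ and $\int y_i P_t \, d\y = T_i$,
    \begin{align}
        \sum_i \int \tr A_i^*\, \Omega_{P_t, \alpha}(A_i) \, d\y
        &= \E\|\Y_t\|^2 - \sum_i \left( \tr T_i H_i + \tr H_i^* T_i - \tr H_i^*\, \Omega_{\sigma, \alpha}(H_i) \right) \\
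        &= v_\alpha + nt.
    \end{align}
    The left-hand side is nonnegative for every $t > 0$, so $v_\alpha \geq 0$. The Cauchy--Schwarz inequality, applied to $\Omega_{P_t, \alpha}^{1/2}(A_i)$ and $\Omega_{P_t, \alpha}^{-1/2}(\partial_i P_t)$, now gives
    \begin{align}
        \label{eq:vantrees}
        J_\alpha(t) \geq \frac{n^2}{v_\alpha + nt}.
    \end{align}

    \textit{Integration over $t$.} By Eqs.~\ref{eq:debruijn} and \ref{eq:vantrees},
    \begin{align}
        F(t_0) \leq F(t_1) - \frac{n}{2} \int_0^1 \ln \frac{v_\alpha / n + t_1}{v_\alpha / n + t_0} \, d\alpha.
    \end{align}
    We insert Eq.~\ref{eq:sandwich} on both sides and let $t_1 \rightarrow \infty$ to obtain
    \begin{align}
        \label{eq:almost}
        h(\X) - \chi \leq \frac{n}{2} \int_0^1 \ln\left( 2\pi e \left( v_\alpha / n + t_0 \right) \right) d\alpha.
    \end{align}
    For a general encoder, apply this to $(1 - N\varepsilon) \rho_\x + \varepsilon I$ and let $\varepsilon \rightarrow 0$. The Holevo information converges because $S$ is uniformly continuous. The $v_\alpha$ converge uniformly in $\alpha$ because $\sigma$ is invertible. Hence $v_\alpha \geq 0$ and Eq.~\ref{eq:almost} hold for every encoder. The claim follows by monotone convergence as $t_0 \rightarrow 0$.
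\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:slb}]
    By Lemma~\ref{lem:pgm} there is an encoder with $\chi \leq \ln N$ and $\Delta(\rho) \leq nD$. Eqs.~\ref{eq:delta}, \ref{eq:valpha} and \ref{eq:means} give
    \begin{align}
        \label{eq:arcsine}
        \int_0^1 w(\alpha) v_\alpha \, d\alpha = \frac{\Delta(\rho)}{2} \leq \frac{nD}{2}.
    \end{align}
    For any positive function $q$ such that $q$ and $\ln q$ are integrable, Jensen's inequality gives
    \begin{align}
        \label{eq:jensen}
        \int_0^1 \ln \frac{v_\alpha}{n} \, d\alpha
        \leq \ln \int_0^1 q(\alpha) \frac{v_\alpha}{n} \, d\alpha - \int_0^1 \ln q(\alpha) \, d\alpha.
    \end{align}
    Take $q = w$. Since $\int_0^1 \ln w(\alpha) \, d\alpha = 1 - \ln \pi$, the right-hand side is at most $\ln(\pi D / (2e))$. Theorem~\ref{th:entropy} then yields $h(\X) - \ln N \leq \frac{n}{2} \ln(\pi^2 D)$.
\end{proof}

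\section*{Appendix C}
We now construct the codecs. Two sequences of distributions are called \textit{close} if their total variation distance tends to zero as $n \rightarrow \infty$. We use the soft covering lemma \citep{han1993, cuff2013} in the following form. If $I(V; X) < \infty$ and $\delta > 0$, there are codebooks of $\lceil e^{n(I(V; X) + \delta)} \rceil$ words of length $n$ such that a uniformly chosen word, passed through the memoryless channel from $V$ to $X$, has a distribution close to that of $n$ independent copies of $X$.

\begin{proof}[Proof of Lemma~\ref{lem:achieve}]
    Fix $\delta > 0$.

    \textit{The residual.} Let $p(z, z')$ be the centered Gaussian density with variances $\tau$ and correlation $s$. Write $s = 2\gamma / (1 + \gamma^2)$ with $0 \leq \gamma < 1$. Mehler's formula for the orthonormal Hermite functions $\eta_j$ reads
    \begin{align}
        \sum_{j \geq 0} \gamma^j \eta_j(x) \eta_j(y)
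        = \frac{1}{\sqrt{\pi(1 - \gamma^2)}} \exp\left( -\frac{1 + \gamma^2}{2(1 - \gamma^2)} (x^2 + y^2 - 2sxy) \right).
    \end{align}
    The function $\sqrt{p}$ has this form up to a common rescaling of the arguments and a constant factor, and it has unit norm in $L^2(\R^2)$. Hence there are orthonormal functions $\phi_j$ with
    \begin{align}
        \sqrt{p(z, z')} = \sum_{j \geq 0} \sqrt{\ell_j}\, \phi_j(z) \phi_j(z'), \quad \ell_j = (1 - \gamma^2) \gamma^{2j}.
    \end{align}
    The geometric distribution $(\ell_j)$ has mean $\gamma^2 / (1 - \gamma^2) = u$ and entropy $G(s)$.

    For $\z \in \R^n$, define the unit vector $\psi_\z \in L^2(\R^n)$ by $\psi_\z(\z') = \prod_i \sqrt{p(z'_i \mid z_i)}$. If $\Z \sim \mathcal{N}(0, \tau I)$, the operator $\E[\psi_\Z \psi_\Z^*]$ has eigenvalues $\ell_{j_1} \cdots \ell_{j_n}$. Let $\Pi$ be the projection onto its eigenvectors with eigenvalue at least $e^{-n(G(s) + \delta)}$. The rank of $\Pi$ is at most $e^{n(G(s) + \delta)}$, and $\E\|\Pi \psi_\Z\|^2 \rightarrow 1$ by the law of large numbers.

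    We use the range of $\Pi$ as the message space. The encoder sends $\tilde\psi_\z = \Pi \psi_\z / \|\Pi \psi_\z\|$, or a fixed unit vector of this space if $\Pi \psi_\z = 0$. The decoder is $M(E) = \Pi 1_E \Pi$, so its output $\Z'$ has conditional density $|\tilde\psi_\z|^2$. We have
    \begin{align}
        \int \left| |\tilde\psi_\z|^2 - |\psi_\z|^2 \right| d\z'
        \leq 2 \|\tilde\psi_\z - \psi_\z\|
        = 2 \sqrt{2 - 2\|\Pi \psi_\z\|}.
    \end{align}
    The law of $(\Z, \Z')$ is therefore close to that of $n$ independent pairs drawn from $p$.

    \textit{The codeword.} Let $\cb_1, \dots, \cb_L$ be a codebook from the soft covering lemma, and let $K$ be uniform on $\{1, \dots, L\}$ and independent of $(\Z, \Z')$. Define
    \begin{align}
        \X' = \cb_K + \Z, \quad \Y' = \cb_K + \Z'.
    \end{align}
    The laws of $\X'$ and $\Y'$ are both close to the law of $\X$, and $\|\X' - \Y'\|^2 / n \rightarrow 2\tau(1 - s)$ in probability. The channel from $\X'$ to $\Y'$ is a quantum codec with at most $L e^{n(G(s) + \delta)}$ levels. On input $\x$, its encoder draws $K$ from the conditional law given $\X' = \x$ and sends $K$ together with $\tilde\psi_{\x - \cb_K}$.

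    \textit{Perfect perceptual quality.} Apply this codec to the true source $\X$ and call the output $\Y$. The law of $(\X, \Y)$ is close to the law of $(\X', \Y')$. In particular, the law of $\Y$ is close to the law of $\X$. Using a maximal coupling and private randomness, the decoder turns $\Y$ into a vector $\hatX$ with $\hatX \sim \X$ exactly and $P(\hatX \neq \Y) \rightarrow 0$. Then $\|\X - \hatX\|^2 / n \rightarrow 2\tau(1 - s)$ in probability.

    This variable is at most $2\|\X\|^2 / n + 2\|\hatX\|^2 / n$. Both terms are averages of identically distributed integrable variables and are thus uniformly integrable. The convergence therefore also holds in expectation, and the error is at most $nD$ for large $n$. Letting $n \rightarrow \infty$ and then $\delta \rightarrow 0$ proves the claim.
\end{proof}

A general source does not have a Gaussian component, but at high rates one can be added at negligible cost.

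\begin{proof}[Proof of Theorem~\ref{th:high}]
    The lower bound is Theorem~\ref{th:slb}. For the upper bound, let $\mu$ be the law of $X$ and let $\mu_t = \mu * \mathcal{N}(0, t)$, with density $p_t$ and Fisher information $J(t)$. We have $h(\mu_t) \geq h(\mu)$. The second moments converge as $t \rightarrow 0$, and relative entropy with respect to a Gaussian is weakly lower semicontinuous. Hence $h(\mu_t) \rightarrow h(\mu)$.

    The densities $p_t$ solve the continuity equation with velocity $-\frac{1}{2} (\ln p_t)'$. The speed of such a curve in the quadratic Wasserstein distance $W_2$ is at most the $L^2(\mu_t)$ norm of the velocity \citep[Theorem~8.3.1]{ambrosio2008}. With de Bruijn's identity $\frac{d}{dt} h(\mu_t) = \frac{1}{2} J(t)$, this gives
    \begin{align}
        \label{eq:smoothing}
        W_2^2(\mu, \mu_\tau)
        \leq \left( \frac{1}{2} \int_0^\tau \sqrt{J(t)} \, dt \right)^2
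        \leq \frac{\tau}{2} \left( h(\mu_\tau) - h(\mu) \right)
        = o(\tau).
    \end{align}

    Fix $s \in [0, 1)$ and $\delta \in (0, 1/2)$, and choose $\tau$ such that $2\tau(1 - s) = (1 - 2\delta) D$. The encoder first moves each coordinate from $\mu$ to $\mu_\tau$, independently, using an optimal coupling. We then apply a codec from Lemma~\ref{lem:achieve} for the source $\mu_\tau$ with error at most $n(1 - \delta) D$. Finally, the decoder moves each coordinate back to $\mu$. The result has perfect perceptual quality. By Minkowski's inequality, its root mean squared error per coordinate is at most
    \begin{align}
        \sqrt{(1 - \delta) D} + 2 W_2(\mu, \mu_\tau),
    \end{align}
    which is less than $\sqrt{D}$ for small $D$. For such $D$,
    \begin{align}
        \RQ(D)
        \leq h(\mu_\tau) - \frac{1}{2} \ln(2\pi e \tau) + G(s)
        = h(X) - \frac{1}{2} \ln\left( \pi e \frac{e^{-2G(s)}}{1 - s} (1 - 2\delta) D \right) + o(1).
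    \end{align}
    The upper bound follows because $s$ and $\delta$ were arbitrary. For the numerical value, $G(0.45) = 0.23026\ldots$ and
    \begin{align}
        \label{eq:number}
        G(0.45) + \tfrac{1}{2} \ln 0.55 < -0.06865,
    \end{align}
    so that $\kappa > \pi e \cdot e^{0.1373} > 9.796$.
\end{proof}

The classical expansions in Eq.~\ref{eq:classical} hold under the same assumptions. The lower bounds follow from the Shannon lower bound, combined for $\RP$ with Theorem~2 of \citet{theis2021}. The upper bound on $\RP$ is the case $s = 0$ above, where $\Pi$ has rank one and the message is classical. With shared randomness, the mutual information of any coupling of $\mu$ with itself is an achievable rate at the distortion of that coupling \citep{saldi2015}. Adding $\mathcal{N}(0, \tau)$ noise and moving the result back to $\mu$ gives a coupling with information at most $h(\mu_\tau) - \frac{1}{2} \ln(2\pi e \tau)$ and, by Eq.~\ref{eq:smoothing}, with distortion $(1 + o(1)) \tau$.

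\section*{Appendix D}
Theorem~\ref{th:slb} is weak at low rates. To prove Theorem~\ref{th:gauss} we supplement Eq.~\ref{eq:arcsine} with a bound on the unweighted average of $v_\alpha$. For $s = \sech r$ with $r > 0$, let
\begin{align}
    k(s) = \frac{2r}{\sinh 2r} = \frac{s^2 \arsech s}{\sqrt{1 - s^2}},
\end{align}
extended continuously by $k(0) = 0$ and $k(1) = 1$. With $y = 2r$,
\begin{align}
    k'(s) = \frac{y \cosh y - \sinh y}{2 \sinh^3 r} > 0, \quad
    \frac{d}{dr} k'(\sech r) = \frac{\cosh r}{2 \sinh^4 r} \left( 3 \sinh y - y \cosh y - 2y \right) < 0.
\end{align}
Both signs can be read off the Taylor series in $y$. Since $s$ decreases with $r$, the function $k$ is increasing and convex.

\begin{lemma}
    \label{lem:flat}
    If $\E\|\X\|^2 = n$ and $\Delta(\rho) \leq 2n(1 - c)$ with $c \in [0, 1]$, then $\int_0^1 v_\alpha \, d\alpha \leq n(1 - k(c))$.
\end{lemma}

\begin{proof}
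    Let $Q_i = \sigma^{-1/2} T_i \sigma^{-1/2} = \int y_i \, M_\rho(d\y)$. We have
    \begin{align}
        0 \preceq \int (y_i I - Q_i)\, M_\rho(d\y)\, (y_i I - Q_i) = \int y_i^2 \, M_\rho(d\y) - Q_i^2,
    \end{align}
    and so $\sum_i \tr \sigma Q_i^2 \leq n$. Define
    \begin{align}
        m_{ab} = \frac{\lambda_a + \lambda_b}{2n} \sum_i |(Q_i)_{ab}|^2, \quad
        s_{ab} = \frac{2\sqrt{\lambda_a \lambda_b}}{\lambda_a + \lambda_b} = \sech\left( \frac{1}{2} \ln \frac{\lambda_a}{\lambda_b} \right).
    \end{align}
    Then $\sum_{a, b} m_{ab} \leq 1$. Since $|(T_i)_{ab}|^2 = \lambda_a \lambda_b |(Q_i)_{ab}|^2$, Eqs.~\ref{eq:delta}, \ref{eq:valpha} and \ref{eq:means} give
    \begin{align}
        \sum_{a, b} m_{ab} s_{ab} = 1 - \frac{\Delta(\rho)}{2n} \geq c, \quad
        \sum_{a, b} m_{ab} k(s_{ab}) = 1 - \frac{1}{n} \int_0^1 v_\alpha \, d\alpha.
    \end{align}
    Place the missing mass at $s = 0$. By Jensen's inequality and monotonicity, the second sum is at least $k(c)$.
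\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
    \textit{The upper bound.} For $s \leq c$, apply Lemma~\ref{lem:achieve} with $\tau = (1 - c)/(1 - s)$ and $V \sim \mathcal{N}(0, 1 - \tau)$, so that $I(V; X) = -\frac{1}{2} \ln \tau$. This shows that $\RQ(D') \leq U(c)$ whenever $D' > 2(1 - c)$. Since $U$ is continuous, $\RQ(D) \leq U(c)$. As $s \rightarrow 0$ we have $u \sim s^2/4$ and
    \begin{align}
        \label{eq:small}
        G(s) \sim \frac{s^2}{2} \ln \frac{1}{s}.
    \end{align}
    Hence $G(s) + \frac{1}{2} \ln(1 - s) < 0$ for small $s > 0$, and $U(c) < \RP(D)$.

    \textit{Large $c$.} Theorem~\ref{th:slb} gives $\RQ(D) \geq -\frac{1}{2} \ln(1 - c) - \frac{1}{2} \ln(\pi/e)$. For every $s \leq c$ we therefore have
    \begin{align}
        \label{eq:gap}
        U(c) - \RQ(D) \leq G(s) + \tfrac{1}{2} \ln(1 - s) + \tfrac{1}{2} \ln(\pi/e),
    \end{align}
    where $\frac{1}{2} \ln(\pi/e) < 0.07237$. If $D \leq 1.1$, we can take $s = 0.45$. By Eq.~\ref{eq:number} the difference is then less than $0.00372$ nats, which is less than $0.0054$ bits. We will also use the values
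    \begin{align}
        \label{eq:values}
        G(0.055) < 0.00621, \quad G(0.2) < 0.05754, \quad G(0.34) < 0.14153.
    \end{align}
    With $s = 0.34$, Eq.~\ref{eq:gap} shows that the difference is less than $0.0062$ nats for all $c \geq 0.34$.

    \textit{A family of lower bounds.} For $\beta \in [0, 1)$, let $q = 1 + \frac{\pi}{2} \beta w$. The substitution $\alpha = (1 + \sin\theta)/2$ gives
    \begin{align}
        \Phi(\beta)
        := \int_0^1 \ln q(\alpha) \, d\alpha
        = \int_0^{\pi/2} \cos\theta \, \ln\left( 1 + \frac{\beta}{\cos\theta} \right) d\theta
        = \frac{\pi\beta}{2} + \sqrt{1 - \beta^2} \arsech \beta + \ln \frac{\beta}{2}.
    \end{align}
    The last equality holds because both sides tend to zero as $\beta \rightarrow 0$ and have derivative $\pi/2 - \beta \arsech(\beta) / \sqrt{1 - \beta^2}$. Given a codec, take the encoder from Lemma~\ref{lem:pgm}. Theorem~\ref{th:entropy} says that $\frac{1}{n} \ln N \geq -\frac{1}{2} \int_0^1 \ln(v_\alpha / n) \, d\alpha$. Combining this with Eqs.~\ref{eq:arcsine} and \ref{eq:jensen} and Lemma~\ref{lem:flat}, we obtain
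    \begin{align}
        \label{eq:family}
        \RQ(D) \geq B_\beta(c) := \frac{1}{2} \Phi(\beta) - \frac{1}{2} \ln\left( 1 - k(c) + \frac{\pi\beta}{2} (1 - c) \right).
    \end{align}

    \textit{The limit $c \rightarrow 0$.} Taking $\beta = 0$ gives $k(c)/2 \leq \RQ(D) \leq U(c) \leq G(c)$. Since $k(c) \sim c^2 \ln(1/c)$, the asymptotic formula follows from Eq.~\ref{eq:small}.

    \textit{The range $c \leq 0.34$.} Each $B_\beta$ is convex, because the argument of the logarithm is positive and concave in $c$. Its tangent at any point $c_0$ is therefore also a lower bound on $\RQ$. We use two tangents, whose coefficients are rounded down in the last column:
    \begin{center}
        \begin{tabular}{cccccccc}
            \hline
            $\beta$ & $c_0$ & $\Phi(\beta)$ & $k(c_0)$ & $k'(c_0)$ & $B_\beta(c_0)$ & $B'_\beta(c_0)$ & Lower bound \\
            \hline
            0.2 & 0.12 & 0.25769 & 0.04076 & 0.56247 & 0.02302 & 0.35471 & $0.354c - 0.0196$ \\
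            0.6 & 0.28 & 0.61739 & 0.15892 & 0.87958 & 0.09945 & 0.59949 & $0.599c - 0.0685$ \\
            \hline
        \end{tabular}
    \end{center}
    We use the bound $\RQ \geq 0$ on $[0, 0.055]$, the first line on $[0.055, 0.2]$, and the second line on $[0.2, 0.34]$. The function $G$ is convex, since $G'(\sech r) = (r / \sinh r) \coth^2 r$ decreases with $r$. On each interval, the difference between $G$ and the line is thus largest at an endpoint. By Eq.~\ref{eq:values} it is less than $0.0064$ at every endpoint.

    Since $U \leq G$, we conclude that $U(c) - \RQ(D) < 0.0064$ nats for all $c \in (0, 1)$, which is less than $0.01$ bits.
\end{proof}

\end{document}
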